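# Rounds, Precision and Communication in Planar Multi-Agent Multi-Scale Path Planning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much $n\ge 2$ agents must communicate to compute the optimal path cost in the merged multi-resolution graph of MAMS-A*, when they may speak for only $r$ rounds. The world is a square of side $2^\ell\ge 3n\alpha$, where $\alpha$ is the resolution parameter, and its cells carry integer costs of $b\ge 10\ell$ bits. For $r=o(\log\alpha/\log\log\alpha)$ and $b\ge 360\,r\log\alpha$, we construct agent positions and maps on which every randomized protocol sends $n\alpha^{2-o(1)}$ bits. When $b=\alpha^{o(1)}$, this is essentially the cost of broadcasting all the graphs. We also give a protocol showing that the precision must grow with the number of rounds for such a bound to hold. As a result, for $b=o(\log^2\alpha/\log\log\alpha)$ and fixed $0<\delta<1$, a total of $\Theta(b/\log\alpha)$ rounds is necessary and sufficient to reduce the worst-case communication to $n\alpha^{2-\delta}$ bits.

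## 1 Introduction

People who each know one part of a city can usually agree on a route across it after a short conversation, without describing every street they know. A team of robots should be able to do the same. Bandwidth limits how much the robots can say, and latency limits how often they can reply to one another. It is therefore natural to ask whether an optimal plan can be found with both few bits and few exchanges.

Hauer et al. [1] planned on a dyadic partition that is fine near the agent and coarse elsewhere. Nissim and Brafman [2] distributed forward search among agents that exchange expanded states. Lim and Tsiotras [3] combined these ideas in MAMS-A*, which finds an optimal path in the graph formed by the finest cells available to any agent. The agents publish one vertex at a time and need not publish their whole graphs. The same paper proposes a cheaper variant in which information passes once along the sequence of agents, and observes that this variant may lose optimality. Psomiadis et al. [4] later studied which compressed map one robot should send to help another plan.

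In planar graphs, the two extremes of interaction are understood. With unlimited rounds, Dijkstra's algorithm can be simulated with a few words per vertex (see, e.g., [5, Appendix D]), and only the vertices on the borders between the agents' regions need to take part. With a single message, the weighted grids of Gavoille et al. [6] and of Abboud and Dahlgaard [7] show that a region cannot be summarized in fewer bits than its area, up to a constant factor. Abboud et al. [8] settled the corresponding question for unweighted graphs. We know of no planar lower bound for a single shortest path that is polynomially larger than the border and withstands repeated exchanges.

Such bounds are known for dense graphs on $\nu$ vertices. Guruswami and Onak [9] proved a streaming bound of $\nu^{1+\Omega(1/r)}/r^{O(1)}$ for $r$ passes, and Chen et al. [10] proved $\nu^{2-o(1)}$ for $o(\sqrt{\log\nu})$ passes. These constructions route paths through arbitrary functions or permutations. This is not available in the plane, where two paths that cross can exchange their tails.

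In this paper, we prove a multi-round lower bound in the plane, for the merged graph of [3]. Each agent sees an area of order $\alpha^2$ at full resolution, with a border of length of order $\alpha$. For $n\ge2$, $2^\ell\ge3n\alpha$ and $b\ge10\ell$, we show that the worst-case communication of $r$-round protocols is
$$
n\alpha\cdot\min\{\alpha,\;2^{\Theta(b/r)}\}^{1\pm o(1)},
$$
provided that $b$ is polylogarithmic in $\alpha$ and $r$ is asymptotically smaller than both $\log\alpha/\log\log\alpha$ and $\sqrt{b/\log b}$.

The lower bound is the main contribution. It uses perturbed quadratic costs at nested scales, as do the parametric shortest path constructions of Carstensen [11] and Mulmuley and Shah [12], and their planar version by Gajjar and Radhakrishnan [13]. The new step lets many non-crossing paths all read the same hidden entry of a table that nearly fills the grid they traverse. For this we use interpolation of a polynomial along lines [14], in a recursion inspired by the tree evaluation procedure of Cook and Mertz [15].

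The upper bound combines two known tools, Thorup's distance labels [16] and the reweighting of approximate distances into exact ones [17, 18]. Senge [19] used a similar combination in the CONGEST model.

## 2 Problem Formulation

### 2.1 Multiresolution Maps

Logarithms are binary, $[k]=\{0,\dots,k-1\}$, and $\mathbf 1\{\cdot\}$ denotes an indicator. The world $\mathcal W=[0,2^\ell]^2$ is organized as a complete quadtree, whose nodes at level $k$ are the dyadic squares of side $2^k$. A *map of precision $b$* gives every unit cell a value $V\in[2^b]$. The value of a larger node is the average over its unit cells. As in [3], entering a node of level $k$ and value $V$ costs
$$4^k(\lambda_1V+\lambda_2).$$
We fix rational $\lambda_1,\lambda_2\in(0,1]$, and all constants may depend on them.

### 2.2 Agent Graphs and the Merged Graph

Agents $\varphi_1,\dots,\varphi_n$ stand at points $p_1,\dots,p_n\in\mathcal W$. Let $\alpha\ge1$. Following [3], agent $\varphi_i$ *splits* the node of level $k\ge1$ with center $p$ if
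$$\|p-p_i\|_2\le\alpha2^k+\sqrt2. \tag{1}$$
The center of the parent is at distance $2^k/\sqrt2\le\alpha2^k$ from $p$, so an agent that splits a node also splits its ancestors. The vertices of the graph $\mathcal G_i$ are the nodes that $\varphi_i$ does not split but whose parents it splits. There are $O(\alpha^2\ell)$ of them, and their values are the input of $\varphi_i$.

The vertices of the *merged graph* $\mathcal G_\Phi$ are the nodes that no agent splits but whose parents some agent splits. Two vertices are adjacent if they share a boundary segment of positive length, so $\mathcal G_\Phi$ is planar. The *owner* of a vertex is the first agent whose graph contains it.

### 2.3 Path Planning in $r$ Rounds

The parameters, the positions, and the vertices $v_{\rm init},v_{\rm goal}$ of $\mathcal G_\Phi$ are known to all agents. In a *round*, the agents $\varphi_1,\dots,\varphi_n$ broadcast one self-delimiting message each, in this order. A message may depend on the sender's input, on all earlier messages, and on shared random bits. Local computation is free.

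After $r$ rounds, a designated agent must output the cost of an optimal path from $v_{\rm init}$ to $v_{\rm goal}$ in $\mathcal G_\Phi$. It must be correct with probability at least $2/3$ on every map. We write $C_r=C_r(n,\alpha,\ell,b)$ for the least total number of bits that suffices, in the worst case over positions, endpoints and maps.

Asking only for the cost loses little. If the owners know which of their vertices lie on a common optimal path, one more round of $O(n(b+\ell))$ bits reveals its cost.

## 3 The Lower Bound Construction

We encode a problem that needs many rounds as a product of matrices, of a kind that can be drawn in the plane.

### 3.1 Pointers, Chains and Lanes

Fix integers $h\ge5$ and $t\ge2$ and a prime $q\ge2t$. Put
$$A=[\lfloor q/t\rfloor]^t,\qquad Z=A\times A,\qquad N=|Z|\ge16 .$$
Fix a point $z_0\in Z$ and a bijection $\iota:Z\to[N]$. A *chase* consists of functions $f_1,\dots,f_h:Z\to Z$. Its *pointers* are $z_j=f_j(z_{j-1})$, and its *result* is $\iota(z_h)$.

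An integer matrix $M$, with rows and columns indexed by finite sets of integers, is *Monge* if
$$M(x,y)+M(x',y')\le M(x,y')+M(x',y)\qquad(x<x',\ y<y').$$
A *chain* is a sequence of Monge matrices in which the column set of each is the row set of the next. We call the indices *lanes*. A *route* chooses one lane from each successive index set and pays the corresponding entries. The *product* of the chain records the least cost of a route between given first and last lanes.

A chain whose first and last index sets are both $X$ *realizes* $\phi:X\to\mathbb Z$ *with margin* $g$ if its product has diagonal $\phi$ and all its other entries are at least $g$.

Set
$$Q=q^2,\qquad R=2qh+1,\qquad m=Q^hR^t,\qquad \Gamma=8m^3,\qquad S=m^6 ,$$
and note that $m\ge100q^{12}$. For $\xi\in\mathbb Z^t$ let $\langle\xi\rangle=\sum_{i=1}^t\xi_iR^{i-1}$. For $0\le j\le h$ define
$$X_j=\bigl\{Q^{h-j}\langle\xi\rangle+\eta:\ \xi\in\{0,\dots,2q(h-j)\}^t,\ \eta\in[Q^{h-j}]\bigr\}\subseteq[m].$$
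The vector $\xi$ is determined by the lane $x\in X_j$, and we denote it by $\xi_j(x)$. Note that $X_h=\{0\}$. For $j\ge1$ let
$$Y_j=\{Qx+e:\ x\in X_j,\ e\in[Q]\}\subseteq X_{j-1},$$
so that $\xi_{j-1}(Qx+e)=\xi_j(x)$.

### 3.2 Shifts and Tables

Our aim is a chain $\mathsf{Affine}(j,a,c)$ that realizes $x\mapsto a(z_j)x+c(z_j)$ on $X_j$. Here $a,c:Z\to\mathbb Z$ are any functions that do not depend on the chase and satisfy $|a|,|c|\le4m^2$.

An affine cost placed next to a quadratic one moves the minimum of the latter. Hence the chains for $z_{j-1}$ can shift every route by an amount that depends on $z_{j-1}$, and so steer it to a chosen entry of a table. The difficulty is that routes in different lanes reach different entries, while all of them need the same value $f_j(z_{j-1})$. We therefore store $f_j$ in encoded form, and let every lane decode that value from its own entries.

Fix $j\ge1$ and identify $\mathbb F_q$ with $[q]$. For $z=(v,s)\in Z$ define the *shifts*
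$$w(z)=Q^{h-j+1}\langle s\rangle,\qquad u_0(z)=0,\qquad u_\mu(z)=Q^{h-j+1}\langle\mu^{-1}v\rangle\quad(1\le\mu<q),$$
where $\mu^{-1}v\in[q]^t$ is computed in $\mathbb F_q$. Each shift increases the coordinates of $\xi_{j-1}$ by less than $q$. Thus, for $y\in Y_j$, both $y+u_\mu$ and $y+u_\mu+w$ lie in $X_{j-1}$, no carries occur, and the residue modulo $Q$ is unchanged. In particular, $u_\mu+w<m$.

Expanding $a+4m^2$ and $c+4m^2$ in binary gives
$$a(z)x+c(z)=\sum_{k=1}^{\kappa}G_k(x)F_k(z),\qquad \kappa\le4\log m+9\le5\log m, \tag{2}$$
with $F_k:Z\to\{0,1\}$ and $|G_k|\le\Gamma$ on $[m]$. One term has $F_k\equiv1$ and $G_k(x)=-4m^2(x+1)$. In the others, $G_k(x)$ is a power of two or $x$ times a power of two.

Consider one term $GF$ of (2). For $s\in A$, let $P_s$ be the polynomial over $\mathbb F_q$ in $t$ variables, of degree less than $\lfloor q/t\rfloor$ in each, such that
$$P_s(v)=F(f_j(v,s))\qquad(v\in A).$$
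Its total degree is at most $q-t\le q-2$.

For $y_1,y_2\in X_{j-1}$ and $1\le\mu<q$, put $s'=\xi_{j-1}(y_2)-\xi_{j-1}(y_1)$. Define $\tau_\mu(y_1,y_2)\in[q]$ to be $-P_{s'}(\mu\,\xi_{j-1}(y_1))$ modulo $q$ if $s'\in A$, and $0$ otherwise. Writing $e=y_1\bmod Q$, define the following *tables* on $X_{j-1}\times X_{j-1}$, where $1\le i,\mu<q$:
$$
\begin{aligned}
T_{0,0}&=\Gamma e^2+G(\lfloor y_1/Q\rfloor)\,\mathbf 1\{e\equiv1 \bmod q\}, &\quad T_{0,\mu}&=-2\Gamma e\,\tau_\mu,\\
T_{i,0}&=0, & T_{i,\mu}&=\Gamma\bigl(e\,\tau_\mu+q^3\,\mathbf 1\{\mu=i,\ e\ne\tau_\mu\}\bigr).
\end{aligned}\tag{3}
$$
All their entries have absolute value at most $2\Gamma q^4\le m^4$.

### 3.3 The Procedures

The chain is built by three mutually recursive procedures, each of which appends matrices to it. The notation $S\cdot\mathsf{Affine}$ means that every entry is multiplied by $S$.

**Algorithm 1.** $\mathsf{Affine}(j,a,c)$

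1. If $j=0$, append the matrix $a(z_0)x+c(z_0)+17m^3(x-x')^2$ on $X_0\times X_0$, and return.
2. For each term of (2), form the tables (3). For each $i\in[q]$, append $\mathsf{Minimize}(j,T_{i,0},\dots,T_{i,q-1})$.

**Algorithm 2.** $\mathsf{Minimize}(j,T_0,\dots,T_{q-1})$

1. Append the matrix $S(x-\lfloor y/Q\rfloor)^2$ on $X_j\times Y_j$.
2. For each $\mu\in[q]$, append $\mathsf{Lookup}(j,u_\mu,T_\mu)$.
3. Append the transpose of the matrix in Line 1.

**Algorithm 3.** $\mathsf{Lookup}(j,u,T)$

1. Append $S\cdot\mathsf{Affine}(j-1,\ 2u,\ u^2+w^2+(u+w)^2)$, with its first index set restricted to $Y_j$.
2. Append $S(y_1-y_0)^2$.
3. Append $S\cdot\mathsf{Affine}(j-1,\ 2w-2u,\ 0)$.
4. Append $S(y_2-y_1)^2+T(y_1,y_2)$.
5. Append $S\cdot\mathsf{Affine}(j-1,\ -2u-4w,\ 0)$.
6. Append $S(y_3-y_2)^2$.
7. Append $S\cdot\mathsf{Affine}(j-1,\ 2u+2w,\ 0)$, with its last index set restricted to $Y_j$.

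In Algorithm 3, $u$ and $w$ are functions on $Z$, and the matrices in Lines 2, 4 and 6 are indexed by $X_{j-1}\times X_{j-1}$. Since $u,w\ge0$ and $u+w<m$, the arguments of the recursive calls are bounded by $4m^2$, as required.

## 4 Analysis

We first show that the chain computes the result of the chase (Lemmas 1–3). We then draw it in the merged graph (Lemma 4) and bound the communication needed for many chases (Lemma 5). The matching protocol comes last.

**Lemma 1.** *The sequence $\mathsf{Affine}(j,a,c)$ is a chain of at most $(40q^2\log m)^j$ matrices, whose entries have absolute value at most $m^{6(j+1)}$. Each matrix depends on at most one of $f_1,\dots,f_j$. Which one, and the index sets, do not depend on the chase.*

*Proof.* The square of the difference of two nondecreasing functions is Monge. The property is preserved by adding a function of the row, by positive scaling, and by deleting rows or columns. In Line 4 of Algorithm 3, the quadratic term satisfies the Monge inequality with slack at least $2S$, and $T$ changes the slack by at most $4m^4$. So all the matrices are Monge.

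The lengths satisfy $L_0=1$ and
$$L_j\le\kappa q\bigl(2+q(4L_{j-1}+3)\bigr)\le8\kappa q^2L_{j-1}.$$
The entries are bounded by $m^6$ for $j=0$. Each further level multiplies the old entries by $m^6$ and adds new ones bounded by $m^8+m^4$. Finally, the chase enters only through the tables in Line 4 of Algorithm 3, and a table of level $j$ depends only on $f_j$. ∎

**Lemma 2.** *Let $j\ge1$, and suppose that every chain $\mathsf{Affine}(j-1,a,c)$ realizes $x\mapsto a(z_{j-1})x+c(z_{j-1})$ with margin $13m^3$. If $|T|\le m^4$, then $\mathsf{Lookup}(j,u_\mu,T)$ realizes*
$$y\mapsto T(y+u,\ y+u+w)$$
*on $Y_j$ with margin $S-m^4$, where $u=u_\mu(z_{j-1})$ and $w=w(z_{j-1})$.*

*Proof.* Replace each of the four recursive chains by its product. Every entry of such a product is at least $-4m^3S$. A route that uses an off-diagonal entry of one of them therefore costs at least $13m^3S-12m^3S-m^4\ge S-m^4$.

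Any other route passes the four products in lanes $y_0,y_1,y_2,y_3$. Expanding the squares below and comparing with Algorithm 3 shows that its cost is
$$S\bigl[(y_1-y_0-u)^2+(y_2-y_1-w)^2+(y_3-y_2+u+w)^2\bigr]+T(y_1,y_2).$$
This is also at least $S-m^4$, unless $y_1=y_0+u$, $y_2=y_0+u+w$ and $y_3=y_0$. That route exists for every $y_0\in Y_j$, and it costs $T(y_0+u,y_0+u+w)\le m^4<S-m^4$. ∎

**Lemma 3.** *For $0\le j\le h$, the chain $\mathsf{Affine}(j,a,c)$ realizes $x\mapsto a(z_j)x+c(z_j)$ on $X_j$ with margin $13m^3$.*

*Proof.* We use induction on $j$. Since $|a(z)x+c(z)|\le4m^3$, the case $j=0$ is immediate.

Let $j\ge1$. The chain contains $\kappa q^2\le m$ lookups, which we replace by their products. Call a route *regular* if it uses only diagonal entries of these products and pays nothing in Lines 1 and 3 of Algorithm 2. By Lemma 2, any other route costs at least
$$S-\kappa q^2m^4\ge m^6-m^5\ge13m^3 .$$
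A regular route that starts at $x$ crosses each $\mathsf{Minimize}$ chain in a lane $Qx+e$ and returns to $x$. It may choose $e\in[Q]$ separately in each of them. It suffices to show that the cheapest regular route costs $a(z_j)x+c(z_j)$, which is less than $13m^3$.

Fix a term $GF$ of (2), and write $z_{j-1}=(v,s)$ and $\xi=\xi_j(x)$. The lookup with index $\mu\ge1$ reads an entry $(y_1,y_2)$ with
$$y_1\equiv e \pmod Q,\qquad \xi_{j-1}(y_1)=\xi+\mu^{-1}v,\qquad \xi_{j-1}(y_2)-\xi_{j-1}(y_1)=s .$$
At this entry $\tau_\mu\equiv-P_s(v+\mu\xi)\pmod q$, whatever the value of $e$. Let $\sigma=\sum_{\mu=1}^{q-1}\tau_\mu$, an integer in $[Q]$.

The polynomial $\mu\mapsto P_s(v+\mu\xi)$ has degree at most $q-2$, so its values on $\mathbb F_q$ sum to zero. Hence
$$\sigma\equiv P_s(v)=F(z_j)\pmod q \tag{4}$$
in every lane $x$.

The lookup with index $0$ has $y_1=Qx+e$. By (3), the $\mathsf{Minimize}$ chain with $i=0$ contributes
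$$\min_{e\in[Q]}\Bigl(\Gamma(e-\sigma)^2-\Gamma\sigma^2+G(x)\mathbf 1\{e\equiv1\bmod q\}\Bigr)=G(x)F(z_j)-\Gamma\sigma^2 .$$
Indeed, $e=\sigma$ is a minimizer because $|G(x)|\le\Gamma$, and then (4) applies. The chain with index $i\ge1$ contributes
$$\Gamma\min_{e\in[Q]}\bigl(e\sigma+q^3\mathbf 1\{e\ne\tau_i\}\bigr)=\Gamma\tau_i\sigma,$$
because $0\le\tau_i\sigma<q^3$. These $q-1$ contributions add up to $\Gamma\sigma^2$. The term therefore contributes $G(x)F(z_j)$ in total, and summing over (2) completes the proof. ∎

**Corollary 1.** *The product of $\mathsf{Affine}(h,0,\iota)$ is the $1\times1$ matrix whose entry is the result of the chase.*

*Proof.* We have $X_h=\{0\}$ and $N\le q^{2t}\le m^2$, so Lemma 3 applies. ∎

We call $\varphi_{2k-1},\varphi_{2k}$ the $k$th *pair* of agents. The next lemma draws a chain in such a way that the coarse cells of one agent reveal nothing about the matrices of another.

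**Lemma 4.** *Let $n\ge2$, let $\alpha$ be sufficiently large, and let $2^\ell\ge3n\alpha$. Consider a chain of $m\times m$ matrices, with entries of absolute value at most an integer $W$, where $1\le W\le2^{b-9\ell}$. Suppose that it is divided into $\lfloor n/2\rfloor$ consecutive nonempty groups of at most $\alpha/(8m)$ matrices, and that each matrix of the $k$th group is assigned to an agent of the $k$th pair. Then there are positions, endpoints and a map of precision $b$ such that:*

1. *the input of each agent depends only on the matrices assigned to it;*
2. *the optimal cost in $\mathcal G_\Phi$ determines the $(0,0)$ entry of the product.*

*The positions, the endpoints and the decoding rule do not depend on the entries of the matrices.*

*Proof.* **Positions.** Put $p_{2k-1}=(3k\alpha,\alpha)$ and $p_{2k}=(3k\alpha,4\alpha)$. Let $D_i\subset\mathcal W$ be the axis-parallel square of side $\alpha$ centered at $p_i$. We draw inside the horizontal strip spanned by $D_1,D_3,\dots$ and the vertical rectangles spanned by $D_{2k-1}$ and $D_{2k}$.

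Call the nodes of level 1 *blocks*. Every point of the drawing region is within $1.6\alpha$ of an agent. By (1), the unit cells of all blocks in this region are therefore vertices of $\mathcal G_\Phi$. Every point of $D_i$ is at least $2.5\alpha$ from the other agents, so only $\varphi_i$ splits a block inside $D_i$.

**A directed graph.** Regard the blocks as the points of a square lattice. Draw a ribbon of $m$ adjacent directed lattice paths, the *wires*, numbered consecutively by $[m]$ and running east along the strip. For each matrix of the $k$th group in turn, the ribbon makes an excursion from $D_{2k-1}$ up to $D_{2k}$ and back.

An excursion has four right-angle turns, two in each square, and each turn occupies an $m\times m$ box of lattice points. The excursion is $4m$ units wide, so those of one group have total width at most $\alpha/2$. A box is $2m\le\alpha/4$ units high. Hence all the boxes fit in their squares with a border of one block to spare.

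For each matrix $M$, take the first turn of its excursion that lies in the square of its agent. Number the wires there from the inner side of the turn. If this reverses their order, reverse both index orders of $M$, which keeps it Monge. Let $(x,y)$ be the point where the line of incoming wire $x$ meets the line of outgoing wire $y$. Thus wire $x$ enters the box at $(x,0)$, and wire $y$ leaves it at $(0,y)$.

Replace the turn by the full grid on its box, with the following weights:

- the edge of wire $x$ that enters the box has weight $M(x,0)$;
- the edge $(x,y)\to(x,y+1)$ has weight $M(x,y+1)-M(x,y)$;
- the edge $(x,y)\to(x-1,y)$ has weight $0$.

By the Monge property, $M(x,y+1)-M(x,y)$ does not increase with $x$. Hence a cheapest way from incoming wire $x$ to outgoing wire $y$ goes straight to $(x,y)$ and turns there, at cost $M(x,y)$.

Give all remaining edges of the ribbon weight $0$, and let the endpoints be the two ends of wire $0$. The resulting graph is acyclic, and the directed distance between the endpoints is the required entry of the product.

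**An undirected graph.** Let $U=4^\ell$, and number the vertices in a fixed topological order by elements of $[U]$. Add to each edge $3WU$ times the number of its head minus the number of its tail, and then forget the directions. The new weights are positive integers, at most $4WU^2$.

All directed paths between the endpoints receive the same addition. A simple path that uses some edge backwards receives at least $6WU$ more. The original weights along any simple path sum to at most $2WU$ in absolute value. So the undirected distance equals the directed distance plus a known constant.

**The map.** Let $\beta=\lfloor\lambda_2U/\lambda_1\rfloor+1$ and $\omega=5\beta WU^3$. In each block of $\mathcal W$, the lower left cell represents the lattice point. The lower right and upper left cells represent the lattice edges going east and north from it.

Give the cell of a drawn point the value $0$, and the cell of a drawn edge $\beta$ times its weight. Give the cells of all other points and edges the value $\omega$. Finally, choose the upper right cell so that the block sums to $4\omega$. Its value lies between $\omega$ and $4\omega$. Since $4\omega=O(2^{8\ell}W)$, all values are below $2^b$ once $\alpha$, and hence $\ell$, is large.

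Every node above level 0 now has value $\omega$. The unit cells that depend on a matrix of $\varphi_i$ lie in blocks inside $D_i$. This proves the first claim.

The cells of the drawn points and edges induce a subdivision of the undirected graph in $\mathcal G_\Phi$. A simple path of weight $g$ between the endpoints has cost in $[\lambda_1\beta g,\ \lambda_1\beta(g+1))$, because it enters at most $U$ cells. This is less than $\lambda_1\omega$, while entering any other vertex costs at least $\lambda_1\omega$. Dividing the optimal cost by $\lambda_1\beta$ and rounding down therefore gives the undirected distance, which proves the second claim. ∎

The following is a version of the pointer chasing bound of Nisan and Wigderson [20]; see [21, 22] for versions with several chases. We include a proof because we need many agents, and only the sum of the results is output.

**Lemma 5.** *Let $h=2r+3$. Take $K\ge1$ independent, uniformly random chases, each assigned to a pair. In a chase of the $k$th pair, $\varphi_{2k}$ holds the $f_j$ with odd $j$, and $\varphi_{2k-1}$ holds those with even $j$. If an $r$-round protocol with at most $C$ bits outputs the sum of the results with probability at least $2/3$, then*
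$$C\ge K\Bigl(\frac{N}{4h^2}-(h+1)\log N\Bigr).$$

*Proof.* By averaging, we may assume that the protocol is deterministic. Add a round in which the output is announced modulo $N$. Let $\Psi$ consist of the transcript and all pointers of all chases. Its entropy satisfies
$$H(\Psi)\le C+K(h+1)\log N. \tag{5}$$

Fix one chase. Its two agents speak alternately, $2r+2=h-1$ times in all. Cut the transcript after each of these messages to obtain pieces $\Pi_1,\dots,\Pi_h$. The holder of $f_j$ is silent during $\Pi_j$.

Let $E_j$ consist of $\Pi_1,\dots,\Pi_j$, the pointers $z_0,\dots,z_{j-1}$, and all pointers of the other chases. Fixing $E_j$ imposes a separate condition on the input of each agent. Hence the inputs of the agents remain independent given $E_j$.

Let $\delta_j$ be the expected total variation distance between the law of $z_j$ given $E_j$ and the uniform law on $Z$. Since $E_1$ is independent of $f_1$, we have $\delta_1=0$.

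For $j<h$, let $\epsilon(E_j,z)\in[0,1]$ be the distance from uniform of the law of $f_{j+1}(z)$ given $E_j$. Given $E_j$, both $z_j$ and $\Pi_{j+1}$ are determined by the inputs of agents other than the holder of $f_{j+1}$. They are thus jointly independent of $f_{j+1}$, and
$$\delta_{j+1}=\mathbb E\,\epsilon(E_j,z_j)\le\delta_j+\frac1N\sum_{z\in Z}\mathbb E\,\epsilon(E_j,z).$$
By Pinsker's inequality and concavity, the last term is at most
$$\Bigl(\frac1N\sum_{z}I(f_{j+1}(z);E_j)\Bigr)^{1/2}\le\Bigl(\frac{I(f_{j+1};\Psi)}{N}\Bigr)^{1/2}.$$
Here we used that the values $f_{j+1}(z)$ are independent and that $\Psi$ determines $E_j$.

The chases are independent, so for each $j$ the quantities $I(f_{j+1};\Psi)$ of the $K$ chases sum to at most $H(\Psi)$. By concavity again, some chase has
$$\delta_h\le h\sqrt{H(\Psi)/(KN)}.$$
On the other hand, $E_h$ contains the announced sum and the results of the other chases. It therefore predicts $z_h$ with probability at least $2/3$, so $\delta_h\ge2/3-1/N\ge1/2$. Together with (5), this proves the lemma. ∎

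**Theorem 1.** *There are constants $c_0,c_1>0$ with the following property. Let $n\ge2$, $r\ge1$, $2^\ell\ge3n\alpha$, and*
$$\gamma=\min\Bigl\{\log\alpha,\ \frac{b-9\ell}{36r}\Bigr\}.$$
*If $\gamma\ge2$ and $r\log\gamma\le c_0\gamma$, then*
$$C_r\ \ge\ n\alpha\,2^{\,\gamma-c_1\sqrt{r\gamma\log\gamma}}.$$

*Proof.* We take $c_0$ sufficiently small, which forces $\gamma$ and $\alpha$ to be large. The implied constants below do not depend on $c_0$. Put $h=2r+3$ and $\Delta=\sqrt{r\gamma\log\gamma}$. Then
$$h\le\gamma,\qquad\Delta\le\sqrt{c_0}\,\gamma,\qquad\Delta/r\ge(\log\gamma)/\sqrt{c_0}.$$

Choose a prime $q$ with $\Delta/r\le\log q\le\Delta/r+1$, so that $q\ge40\gamma$. With $R=2qh+1$, let $t$ be the largest integer such that
$$8q^{5h}R^t\le2^\gamma. \tag{6}$$
Since $\log(8q^{5h}R^2)=O(\Delta)$, we have $t\ge2$ and $R^t\ge2^{\gamma-O(\Delta)}$. Also $t\le\gamma r/\Delta=\Delta/\log\gamma$, and in particular $q\ge2t$. As $\lfloor q/t\rfloor\ge R/(6ht)$ and $t\log(6ht)=O(\Delta)$, we obtain
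$$N=\lfloor q/t\rfloor^{2t}\ge2^{2\gamma-O(\Delta)}. \tag{7}$$

By (6), $m\le2^\gamma$, so $40\log m\le q$. By Lemma 1, the chain of Corollary 1 has length $L\le q^{3h}$, and (6) gives $8mL\le2^\gamma$. Its entries are bounded by
$$W=m^{6(h+1)}\le2^{36r\gamma}\le2^{b-9\ell}.$$

Give each pair $\lfloor\alpha2^{-\gamma}\rfloor$ chases, held as in Lemma 5. There are $K\ge n\alpha2^{-\gamma}/6$ chases in all. Concatenate their chains, pair by pair. The product is the sum of the results, and each pair has at most $L\alpha2^{-\gamma}\le\alpha/(8m)$ matrices.

For each index set, fix a nondecreasing map from $[m]$ onto it, and repeat rows and columns accordingly. This makes all the matrices $m\times m$ and keeps them Monge. Every entry of the new product is the sum of the results.

Assign each matrix to the holder of the function on which it depends. If there is no such function, assign it to the first agent of its pair. By Lemma 4, the agents can now compute their inputs to a planning problem without communicating, and the optimal cost reveals the sum of the results. Lemma 5 and (7), with $\log N\le2\gamma$, give
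$$C_r\ge\frac{n\alpha2^{-\gamma}}6\Bigl(2^{2\gamma-O(\Delta)}-O(\gamma^2)\Bigr)\ge n\alpha\,2^{\gamma-O(\Delta)}.\qquad∎$$

We turn to the upper bound, which holds for all positions of the agents. Call two adjacent vertices of $\mathcal G_\Phi$ a *border pair* if their owners differ.

**Lemma 6.** *There are $O(n\alpha\ell)$ border pairs.*

*Proof.* Let $u,v$ be a border pair, of levels $k\le k'$. If $k=k'$, some agent splits exactly one of the two parents, since otherwise the owners would agree. If $k<k'$, the owner of $u$ splits the parent of $u$, while no agent splits the node of level $k+1$ inside $v$ that adjoins $u$.

In both cases some agent $\varphi_i$ splits exactly one of two nodes of level $k+1$ that meet $u$. By (1), $u$ is then within $O(2^k)$ of the circle of radius $\alpha2^{k+1}+\sqrt2$ around $p_i$. For each $i$ and $k$ there are $O(\alpha)$ such nodes $u$, and each has at most four neighbors of level at least $k$. ∎

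We use the following result of Thorup [16]. Let a planar digraph have $\nu$ vertices and integer edge lengths in $\{0,\dots,W\}$, and let $0<\epsilon\le1$. Then its vertices can be given labels of $\epsilon^{-1}\log^{O(1)}(2\nu W/\epsilon)$ bits such that the labels of $u$ and $v$ determine a number between $d(u,v)$ and $(1+\epsilon)d(u,v)$, where $d$ is the directed distance.

**Theorem 2.** *For all $n,\alpha,\ell,b,r\ge1$,*
$$C_r\ \le\ n\alpha\,\min\{\alpha,\ 2^{(b+2\ell)/r}\}\,(b+\ell)^{O(1)} .$$
*The protocol is deterministic, and each owner also learns its part of a common optimal path.*

*Proof.* Broadcasting all inputs takes $O(n\alpha^2\ell(b+\ell))$ bits, which gives the first term of the minimum. For the second, we may assume $r\le b+2\ell$. Scale the costs to integers. Let $\Lambda=O(2^{b+2\ell})$ be a known strict upper bound on the cost of a simple path, and let $\epsilon=1/\lceil\Lambda^{1/r}\rceil$.

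Agent $\varphi_i$ knows the planar digraph $\mathcal H_i$ formed by the edges that enter the vertices it owns. Let $d_i$ be the distance in $\mathcal H_i$. Let $B_i$ consist of $v_{\rm init}$, $v_{\rm goal}$, and both ends of every border pair with an end owned by $\varphi_i$. We add these vertices to $\mathcal H_i$ if they are missing. By Lemma 6, $\sum_i|B_i|=O(n\alpha\ell)$.

A path can pass from an edge of $\mathcal H_i$ to an edge of a different $\mathcal H_{i'}$ only at a vertex of $B_i\cap B_{i'}$. Hence the distances $d(v)$ from $v_{\rm init}$ in $\mathcal G_\Phi$ are preserved in the multigraph on $\bigcup_iB_i$ that has an arc of length $d_i(u,v)$ for all $i$ and all $u,v\in B_i$.

The agents maintain a common nonnegative integer function $\pi$ on this multigraph, initially zero. It satisfies $\pi(v_{\rm init})=0$, and all reduced lengths
$$d_i^\pi(u,v)=d_i(u,v)+\pi(u)-\pi(v)$$
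are nonnegative. The reduced distance from $v_{\rm init}$ to $v$ is $\rho(v)=d(v)-\pi(v)\ge0$. A round has two steps.

1. Agent $\varphi_i$ computes $\pi_i(x)=\min_{u\in B_i}(\pi(u)+d_i(u,x))$ on $\mathcal H_i$ and discards the vertices where it is infinite. This function agrees with $\pi$ on $B_i$. Reducing the edge lengths by $\pi_i$ gives integers in $[0,3\Lambda]$, and the distances on $B_i$ become $d_i^\pi$. The agent broadcasts Thorup's labels of the vertices of $B_i$ for these lengths.
2. Every agent estimates all the reduced arc lengths from the labels and computes the resulting distances $\hat\rho$ from $v_{\rm init}$. It then replaces $\pi$ by $\pi+\lceil\hat\rho/(1+\epsilon)\rceil$.

We have $\hat\rho(v)\le\hat\rho(u)+(1+\epsilon)d_i^\pi(u,v)$, and the finite values of $d_i^\pi$ are integers. So the update keeps the reduced lengths nonnegative. Since $\rho\le\hat\rho\le(1+\epsilon)\rho$, the new value of $\rho(v)$ is at most $\epsilon$ times the old one. After $r$ rounds, $\rho(v)<\epsilon^r\Lambda\le1$, and hence $\pi=d$.

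In round $j$, a path to the goal that is shortest for the estimates exceeds the optimal cost by at most $\epsilon\rho(v_{\rm goal})\le\epsilon^jd(v_{\rm goal})$. For $j=r$ this is less than $1$, so the path is optimal. The agents select it by a common rule, and each expands its own arcs. Each round takes $n\alpha\epsilon^{-1}(b+\ell)^{O(1)}$ bits, which gives the bound. ∎

**Corollary 2.** *Let $n\ge2$, $2^\ell\ge3n\alpha$ and $b\ge10\ell$, and let $\alpha\to\infty$.*

1. *If $r=o(\log\alpha/\log\log\alpha)$ and $b\ge360\,r\log\alpha$, then $C_r\ge n\alpha^{2-o(1)}$.*
2. *If $b=o(\log^2\alpha/\log\log\alpha)$ and $0<\delta<1$ is fixed, then the least $r$ with $C_r\le n\alpha^{2-\delta}$ is $\Theta(b/\log\alpha)$.*
3. *If $b=O(\log\alpha)$ and $r=o(\sqrt{\log\alpha/\log\log\alpha})$, then $C_r=n\alpha^{1+\Theta(1/r)}$.*

*Proof.* We have $b-9\ell\ge b/10\ge\log\alpha$. In the first case $\gamma=\log\alpha$, and Theorem 1 gives the claim.

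In the second case, the first claim excludes every $r\le b/(360\log\alpha)$. By Theorem 2, $r=\lceil2b/((1-\delta)\log\alpha)\rceil$ suffices.

In the third case, $\gamma=\Theta((\log\alpha)/r)$ and $r\log\gamma=o(\gamma)$. The factor $(b+\ell)^{O(1)}$ is $\alpha^{o(1/r)}$, so the two theorems give the claim. ∎

## 5 Discussion

The sequential variant in [3] is a one-round protocol in our sense. By Corollary 2, its loss of optimality cannot be repaired by choosing better messages, or by repeating the pass a fixed number of times, unless nearly the whole graph is sent in the worst case. For a world of side polynomial in $\alpha$, this already holds with costs polynomial in $\alpha$, whose degree depends on the number of passes. The bound holds even for two agents and even though every agent hears every message.

Near-optimality is much cheaper. The proof of Theorem 2 shows that $j$ rounds of about $n\alpha/\epsilon$ bits each, up to logarithmic factors and factors polynomial in $b+\ell$, give a path within a factor $1+\epsilon^j$ of the optimum.

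The results have several limits. They concern two-dimensional worlds and worst-case positions and maps. The hard maps use the large range of costs allowed by the formulation in [3], so Theorem 1 does not cover values in $[0,1]$ with fixed $\lambda_2$, as used in the experiments there. The constants have not been optimized, and the lower bound is meaningful only for very large $\alpha$.

Two questions remain open, because the length of our chain grows exponentially with $r$. First, in the setting of Corollary 2 with $b=O(\log\alpha)$, the number of rounds needed to reach $n\alpha\log^{O(1)}\alpha$ bits lies between $\Omega(\sqrt{\log\alpha/\log\log\alpha})$ and $O(\log\alpha/\log\log\alpha)$. Second, we do not know whether the number of rounds in the second part of Corollary 2 keeps growing once $b$ exceeds $\log^2\alpha$.

## 6 Conclusion

We proved matching bounds, in the ranges stated in Corollary 2, on the communication needed for optimal planning in a planar merged graph with a limited number of rounds. In those ranges, agents can save a fixed power of $\alpha$ over exchanging their entire graphs only by using a number of rounds proportional to $b/\log\alpha$, and that many rounds suffice.

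## References

[1] F. Hauer, A. Kundu, J. M. Rehg and P. Tsiotras, "Multi-scale perception and path planning on probabilistic obstacle maps," ICRA, 2015.

[2] R. Nissim and R. Brafman, "Distributed heuristic forward search for multi-agent planning," J. Artificial Intelligence Research, 2014.

[3] J. Lim and P. Tsiotras, "MAMS-A*: Multi-agent multi-scale A*," arXiv:1910.03640, 2019.

[4] E. Psomiadis, D. Maity and P. Tsiotras, "Communication-aware map compression for online path-planning," arXiv:2309.13451, 2023.

[5] Y. Cheng, T. Jiang, P. Sawettamalya and H. Yu, "On the communication complexity of maximum matching and negative-weight shortest paths," arXiv:2607.05751, 2026.

[6] C. Gavoille, D. Peleg, S. Pérennes and R. Raz, "Distance labeling in graphs," J. Algorithms, 2004.

[7] A. Abboud and S. Dahlgaard, "Popular conjectures as a barrier for dynamic planar graph algorithms," FOCS, 2016.

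[8] A. Abboud, P. Gawrychowski, S. Mozes and O. Weimann, "Near-optimal compression for the planar graph metric," SODA, 2018.

[9] V. Guruswami and K. Onak, "Superlinear lower bounds for multipass graph processing," Algorithmica, 2016.

[10] L. Chen, G. Kol, D. Paramonov, R. Saxena, Z. Song and H. Yu, "Almost optimal super-constant-pass streaming lower bounds for reachability," STOC, 2021.

[11] P. Carstensen, *The Complexity of Some Problems in Parametric Linear and Combinatorial Programming*, Ph.D. thesis, University of Michigan, 1983.

[12] K. Mulmuley and P. Shah, "A lower bound for the shortest path problem," J. Computer and System Sciences, 2001.

[13] K. Gajjar and J. Radhakrishnan, "Parametric shortest paths in planar graphs," FOCS, 2019.

[14] D. Beaver and J. Feigenbaum, "Hiding instances in multioracle queries," STACS, 1990.

[15] J. Cook and I. Mertz, "Tree evaluation is in space $O(\log n\cdot\log\log n)$," STOC, 2024.

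[16] M. Thorup, "Compact oracles for reachability and approximate distances in planar digraphs," J. ACM, 2004.

[17] P. N. Klein and S. Subramanian, "A randomized parallel algorithm for single-source shortest paths," J. Algorithms, 1997.

[18] V. Rozhoň, B. Haeupler, A. Martinsson, C. Grunau and G. Zuzic, "Parallel breadth-first search and exact shortest paths and stronger notions for approximate distances," STOC, 2023.

[19] S. Senge, "Exact shortest paths and maximum flow in planar networks in the CONGEST model," arXiv:2611.02256, 2026.

[20] N. Nisan and A. Wigderson, "Rounds in communication complexity revisited," SIAM J. Computing, 1993.

[21] J. Feigenbaum, S. Kannan, A. McGregor, S. Suri and J. Zhang, "Graph distances in the data-stream model," SIAM J. Computing, 38(5), 2009.

[22] X. Mao, G. Yang and J. Zhang, "Gadgetless lifting beats round elimination: Improved lower bounds for pointer chasing," arXiv:2411.10996, 2024.
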